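# THE PRICE OF CORNERS IN TRACKING A SUPPORT BOUNDARY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A Poisson process of intensity at least $\nu$ is observed inside a closed planar curve. The curve has no cusps, and its curvature is at most a known constant $\kappa$ apart from well-separated corners. It is to be traced from a known starting point by a tracker that sees only the data near the start and within distance $\tau h$ of the path already drawn, where $h=\{\log\nu/(6\kappa\nu)\}^{1/3}$. For each $\tau\in(0,\infty]$ we find the exact asymptotic minimax error, in probability and in Fréchet distance. When corner angles may be arbitrarily small, convex and concave corners behave differently. If $\tau\ge3^{1/3}$, convex corners cost nothing, whereas concave corners multiply the error by about 1.59. If $\tau\le1/8$, concave corners cost nothing, whereas convex corners force an error exceeding $\kappa h^2/(2\tau)$. When both types are allowed the constant is explicit, and tracking is as accurate as the best use of all the data if and only if $\tau\ge3^{1/3}$. We also find the sharp angles above which corners of each type can be counted from the full data.

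**KEYWORDS.** Boundary, corner, curvature, exact constant, minimax, optimal recovery, Poisson process, support, tracking.

**SHORT TITLE.** The price of corners.

## 1. Introduction

A tracking estimator draws the boundary of a point cloud in a single pass, choosing each short piece from data that lie near the pieces already drawn. Cheng and Hall (2006) showed that this can be done even if the boundary has corners, convex or concave. For a fixed boundary their tracker attains the uniform rate $(\nu^{-1}\log\nu)^{2/3}$, which is optimal already for smooth boundaries. Judged by that result, corners are free, their type is immaterial, and nothing is lost by tracking.

In this paper we ask whether those conclusions survive at the level of constants, uniformly over boundaries. Which corners cost something, and how far ahead must a tracker look?

One might expect sharp convex corners to be the expensive ones, since few data fall near their tips. They turn out to be free. The whole cost comes from shallow corners, which can be imitated by chance gaps in the data. A tracker that sees far enough ahead is not hindered by convex corners at all, but allowing concave corners harms it as much as discarding half the data. For a short-sighted tracker the order is reversed. It pays nothing for concave corners, while the cost of convex corners grows without bound as its reach shrinks.

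Our tracker establishes what is attainable. It uses the curvature bound and a lower bound on the intensity, and it optimises over a class of curves at each step. We do not claim for it the computational economy of Cheng and Hall's method.

Convergence rates for support estimation were developed by Korostelev and Tsybakov (1993), and for smooth sets by Rodríguez-Casal (2007) and Aamari, Aaron and Levrard (2023). Tracking of smooth fault lines was treated by Hall and Rau (2000). The closest exact result that we know is that of Korostelev, Simar and Tsybakov (1995), for monotone boundaries in Hausdorff distance, with all data available.

The reduction of a uniform minimax constant to a deterministic extremal problem is due, for Gaussian noise, to Korostelev (1993) and Donoho (1994). The corner-free case with unlimited reach follows that pattern, and serves here only as a benchmark. Our use of cellwise extremes goes back to Geffroy (1964). Estimation through the set of all curves that pass local tests appears in Dümbgen (2003) and Davies, Kovac and Meise (2009). We know of no earlier exact constants that account for corners, or for the reach of a boundary tracker.

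## 2. Methodology

**2.1. Overview.** A *contour* is a simple closed curve $\gamma$, parametrised clockwise by arc length and extended periodically, with $\gamma(0)$ at the origin. It has length $\Lambda$, outward unit normal $n$, and encloses the closed region $S(\gamma)$. We assume that the true contour belongs to a known class $\mathcal G$, of a type specified in section 3.1, with curvature at most $\kappa$ between corners. The data form a Poisson process on $S(\gamma)$ with intensity at least $\nu$. Put
$$h=\Big(\frac{\log\nu}{6\kappa\nu}\Big)^{1/3},\qquad A=2\kappa h^3=\frac{\log\nu}{3\nu}.$$

A *tracker with reach $\tau h$* draws a finite chain of arcs, starting at the origin. At each stage the *explored region* consists of the points within $\tau h$ of the arcs already drawn, or within $h\log\nu$ of the origin. The next arc, and the decision to stop, must depend only on the data in that region. If $\tau=\infty$ the explored region is the plane, and any curve estimator starting at the origin qualifies.

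There are roughly $\nu^{1/3}$ places along the boundary where a gap in the data might occur, and so gaps with area close to $A$ do occur. Corners are few, however, and the gaps beside them are much smaller. We retain the contours that respect both facts, and steer midway between them.

**2.2. Voids and tests.** Let
$$\lambda=(\log\nu)^{1/4},\qquad \eta=\lambda^{-1/2},\qquad b=h/\lambda,\qquad \zeta=h^{3/2}.$$
Divide $[0,\Lambda]$ into $\lfloor\Lambda/b\rfloor$ equal *cells*. A cell $J$ is *regular* if it is at arc distance at least $b$ from every corner. For such a cell define the strip
$$R_J(z)=\{\gamma(s)-y\,n(s):s\in J,\ 0\le y\le z\}.$$
Let $Z_J$ be the least depth $y$ of a data point in $R_J(\zeta)$, or $\zeta$ if there is none. The *void* $V_J$ is the area of $R_J(Z_J)$.

Given a closed set $U$, call a regular cell *seen* if $R_J(\zeta)\subset U$. We say that $\gamma$ *passes on $U$* if the following hold.

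**(T1)** Every data point in $U$ lies in $S(\gamma)$. In a fixed grid of mesh $h^{4/3}$, every square contained in $U\cap S(\gamma)$ contains a data point.

**(T2)** The voids of the seen cells in any parameter interval of length $\lambda h$ sum to at most $(1+\eta)A$.

**(T3)** The voids of the seen cells within arc distance $\lambda h$ of any one corner sum to at most $\eta A$.

**2.3. The algorithm.** Start with $q_0$ at the origin. Given the current point $q_i$ and explored region $U_i$, proceed as follows.

*Step (i): Candidates.* Let $\mathcal C_i$ be the set of contours in $\mathcal G$ that pass on $U_i$ and come within $\zeta$ of $q_i$. Choose any $\tilde\gamma\in\mathcal C_i$, and let $\tilde\gamma(\tilde s)$ be a point on it nearest to $q_i$.

*Step (ii): Advancing.* If $\tilde\gamma$ reaches the origin after a further arc length in $(0,2\zeta]$, let $\zeta_i$ be that length. Otherwise put $\zeta_i=\zeta$. Let $p=\tilde\gamma(\tilde s+\zeta_i)$, and let $\tilde n$ be the outward normal there (either one, at a corner).

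*Step (iii): Centring.* For $\gamma\in\mathcal C_i$ let $D(\gamma)$ be the signed distance from $p$ to $\gamma$, positive when $p$ is inside. Put $u=\frac12(\sup D+\inf D)$ and $q_{i+1}=p+u\tilde n$.

*Step (iv): Drawing.* Draw the arc
$$\tilde\gamma(\tilde s+v\zeta_i)+(1-v)\{q_i-\tilde\gamma(\tilde s)\}+vu\,\tilde n,\qquad 0\le v\le1. \tag{2.1}$$
Stop if $p$ is the origin, in which case $u=0$.

The algorithm also halts if $\mathcal C_i$ is empty, or after $\nu$ steps. The tests are Borel conditions, so the choices can be made universally measurable by the Jankov–von Neumann selection theorem (Kechris, 1995, Theorem 18.1).

## 3. Theoretical properties

**3.1. Regularity conditions.** Fix $\kappa>0$, and let $\delta>0$ be fixed and sufficiently small, depending on $\kappa$. We assume of all contours that

> $\delta\le\Lambda\le\delta^{-1}$; the unit tangent is Lipschitz with constant $\kappa$ between its jumps, called corners, which are at least $\delta$ apart in arc length; and $|\gamma(s)-\gamma(t)|\ge\delta|s-t|$ whenever $|s-t|\le\Lambda/2$. $\quad(\mathrm C_\gamma)$

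The last requirement excludes cusps and near self-contact. The *angle* of a corner is the angle through which the tangent turns there. A corner is *convex* if the turn is towards $S(\gamma)$, and *concave* otherwise. Write $\mathcal G_*$ for the class of all contours satisfying $(\mathrm C_\gamma)$. Let $\mathcal G_0$, $\mathcal G_\wedge$ and $\mathcal G_\vee$ be the subclasses with no corners, no concave corners and no convex corners, respectively.

The data have intensity $\nu f$, where

> $f$ is integrable, vanishes outside $S(\gamma)$, and satisfies $f\ge1$ on $S(\gamma)$. $\quad(\mathrm C_f)$

The function $f$ is unknown and need not be smooth.

We measure the error of a track $\hat\gamma$ by its Fréchet distance $F$ from $\gamma|_{[0,\Lambda]}$. This is the uniform distance minimised over increasing parametrisations. It dominates Hausdorff distance, and it also penalises backtracking. We say that $\mathcal G$ has *minimax constant* $\omega$ if, for each $\epsilon>0$,
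$$\sup_{\hat\gamma}\ \inf_{\gamma\in\mathcal G,\,f}P\{F\le(\omega+\epsilon)\kappa h^2\}\to1,\qquad \sup_{\hat\gamma}\ \inf_{\gamma\in\mathcal G,\,f}P\{F\le(\omega-\epsilon)\kappa h^2\}\to0 \tag{3.1}$$
as $\nu\to\infty$. The suprema are over trackers with reach $\tau h$.

**3.2. Three extremal problems.** Consider continuous functions $d$ on $(-\infty,\tau)$ whose positive and negative parts satisfy $\int d_+\le1$ and $\int d_-\le1$. Define $m_0(\tau)$, $m_\wedge(\tau)$ and $m_\vee(\tau)$ to be the supremum of $d(0)$ under the following respective conditions:

- for $m_0$: $d'$ is Lipschitz with constant 1;
- for $m_\wedge$: $d\ge0$, and $d'$ is Lipschitz with constant 1 apart from at most one upward jump;
- for $m_\vee$: $d\ge0$, and $d'$ is Lipschitz with constant 1 apart from at most one downward jump.

Such functions will be called *admissible* for the respective problem. Each represents the rescaled difference of two boundaries that the explored data can fail to distinguish. All three suprema are nonincreasing in $\tau$.

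**3.3. Main results.**

**Theorem 3.1.** *Assume $(\mathrm C_\gamma)$ and $(\mathrm C_f)$, and let $0<\tau\le\infty$. The minimax constants of $\mathcal G_0$, $\mathcal G_\wedge$, $\mathcal G_\vee$ and $\mathcal G_*$ are, respectively,*
$$m_0,\qquad \max(m_0,m_\wedge),\qquad \max(m_0,m_\vee),\qquad \max(m_0,m_\wedge,m_\vee).$$
*If $\theta_\nu/h\to\infty$, the class of contours all of whose corners have angles at least $\theta_\nu$ has constant $m_0$. The tracker of section 2 attains each of these constants. When $\tau=\infty$, the same statements hold for Hausdorff distance.*

Put $\tau_0=(3/2)^{1/3}$ and $\sigma=\min(\tau,3^{1/3})$. Let $w\ge\sigma$ be the unique solution of
$$2w^3+3\sigma w^2-\sigma^3=12. \tag{3.2}$$

**Theorem 3.2.** *(a) For all $\tau$ we have $0.6546<m_0(\tau)<1.966$. Moreover $m_0(\tau)\le\frac12\tau_0^2<0.6552$ if $\tau\ge\tau_0$, and $m_0(\tau)>1.68$ if $\tau\le\frac18$.*

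*(b) If $\tau\le\tau_0$ then*
$$m_\wedge(\tau)=\frac1{2\tau}+\frac{\tau^2}6\ge m_0(\tau).$$
*If $\tau\ge\sqrt2$ then $m_\wedge(\tau)<0.652$.*

*(c) For all $\tau$ we have $m_\vee(\tau)=\frac12w^2<1.651$. This function decreases strictly on $(0,3^{1/3}]$, and equals $\frac12\,3^{2/3}$ thereafter.*

The two theorems have the following immediate consequences.

(I) *Long reach.* If $\tau\ge3^{1/3}$, then $\mathcal G_\wedge$ has exactly the same constant as $\mathcal G_0$. The constant of $\mathcal G_\vee$ is larger by a factor between $2^{2/3}$ and $1.589$. Offsetting this requires multiplying $\nu$ by a factor between 2 and 2.003.

(II) *Short reach.* If $\tau\le\frac18$, then $\mathcal G_\vee$ has exactly the same constant as $\mathcal G_0$, and this is less than 2. The constant of $\mathcal G_\wedge$ is $(2\tau)^{-1}+\tau^2/6$. In particular, no tracker with reach $o(h)$ attains the rate $h^2$ uniformly over $\mathcal G_\wedge$.

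(III) *Both types.* The constant of $\mathcal G_*$ is $\max\{(2\tau)^{-1}+\tau^2/6,\ w^2/2\}$ for $\tau\le\tau_0$, and $w^2/2$ for larger $\tau$. It equals its value at $\tau=\infty$ if and only if $\tau\ge3^{1/3}$.

The last result concerns detection. Let $c=\frac13+2^{-3/2}$, and put
$$\alpha_\wedge=4(2c)^{-1/3}=3.598\ldots,\qquad \alpha_\vee=4\cdot3^{1/3}=5.768\ldots.$$

**Theorem 3.3.** *Assume $(\mathrm C_\gamma)$ and $(\mathrm C_f)$, and that all the data are available.*

*(a) Let $a_1>\alpha_\wedge$ and $a_2>\alpha_\vee$. Consider contours whose convex corners have angles at least $a_1\kappa h$, and whose concave corners have angles at least $a_2\kappa h$. The number of corners of each type can be estimated correctly with probability tending to 1, uniformly over this class.*

*(b) Let $0<a<\alpha_\wedge$. Consider testing $\mathcal G_0$ against contours with just one corner, which is convex and has angle at least $a\kappa h$. For any sequence of tests, the sum of the two maximal error probabilities has limit inferior at least 1. The same is true for concave corners if $0<a<\alpha_\vee$.*

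## 4. Numerical illustration

The table evaluates the formulae in Theorem 3.2. The maximum in (III) passes from the convex to the concave term near $\tau=0.373$.

| $\tau$ | 0.1 | 0.25 | 0.5 | 1 | $\ge3^{1/3}$ |
|---|---|---|---|---|---|
| $m_\wedge$ | 5.002 | 2.010 | 1.042 | 0.667 | $<0.652$ |
| $m_\vee$ | 1.564 | 1.447 | 1.287 | 1.092 | 1.040 |
| constant of $\mathcal G_*$ | 5.002 | 2.010 | 1.287 | 1.092 | 1.040 |

We have not found the benchmark $m_0$ in closed form. The bounds in Theorem 3.2 suffice for all the comparisons above.

## 5. Proofs

**5.1. Summary.** Section 5.2 treats the extremal problems. Section 5.3 shows that the true contour passes the tests. Section 5.4 shows that the rescaled difference of two contours that pass is, in the limit, admissible. The two halves of (3.1) are derived in sections 5.5 and 5.6, and Theorem 3.3 in section 5.7.

**5.2. Proof of Theorem 3.2.** *Convex corners.* If $d$ is admissible for $m_0$ or $m_\wedge$, then $d(x)+x^2/2$ is convex. Hence, for finite $L\le\tau$,
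$$1\ge\int_{-L}^Ld\ge2L\,d(0)-L^3/3.$$
Taking $L=\min(\tau,\tau_0)$ gives the upper bounds $(2\tau)^{-1}+\tau^2/6$ for $\tau\le\tau_0$, and $\frac12\tau_0^2$ for $\tau\ge\tau_0$.

For $\tau\le\tau_0$, put $H=(2\tau)^{-1}+\tau^2/6$ and $s=(H-\tau^2/2)/\tau\ge0$. The function equal to $H+sx-x^2/2$ on $[-\tau,\tau)$, and to zero on the left, is admissible for $m_\wedge$. It attains the bound.

Next, suppose $d\ge0$ and $|d''|\le1$ on $(0,L)$, with no jump in $d'$. Integrate by parts against $K(x)=\frac12(x-L/2)(x-L)$, for which $K''=1$ and $\int_0^L|K|=L^3/16$. This gives
$$\int_0^Ld\ge\tfrac34L\,d(0)+\tfrac14L^2d'(0+)-\tfrac1{16}L^3. \tag{5.1}$$

Let $\tau\ge\sqrt2$, and let $d$ be admissible for $m_\wedge$. Its slopes $s_1,s_2$ at 0, measured away from 0, satisfy $s_1+s_2\ge0$. On a side with no jump, say side 1, apply (5.1) with $L=\sqrt2$. On the other side use $d\ge d(0)+s_2|x|-x^2/2$ for $|x|\le1$. Adding, we obtain
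$$1\ge\big(1+\tfrac34\sqrt2\big)d(0)-\tfrac18\sqrt2-\tfrac16,$$
so that $d(0)<0.65195$.

*Concave corners.* If $d$ is admissible for $m_\vee$, then $d(x)-x^2/2$ is concave and so lies above its chords. Since $d\ge0$, on any interval $I$ of length $L$ with an end at 0,
$$\int_Id\ge\tfrac12L\,d(0)-\tfrac1{12}L^3. \tag{5.2}$$
Apply this to $[-w,0]$ and $[0,\sigma)$, and use (3.2), to obtain $d(0)\le w^2/2$.

Equality holds for the function equal to $\frac12(w+x)_+^2$ for $x\le0$, to $\frac12(\sigma-x)(w^2/\sigma-x)$ on $[0,\sigma]$, and to zero beyond $\sigma$. This is admissible, because $w=\sigma$ whenever $\tau\ge3^{1/3}$.

The left side of (3.2) increases in $w$, and increases strictly in $\sigma$ while $\sigma<w$. Also $2w^3<12$. This proves (c).

*No corners.* Write $v=\tau_0$. Let $K(x)=(x+3v)^2/(12v)$ on $[-3v,-v]$, and $K(x)=|x|-2x^2/(3v)$ on $[-v,0]$. Then $K\ge0$, $\int K=v^2/2$, and
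$$d(0)=\frac4{3v}\int_{-v}^0d-\frac1{6v}\int_{-3v}^{-v}d+\int_{-3v}^0Kd''\le\frac3{2v}+\frac{v^2}2<1.966.$$

For the lower bounds, define an *arch of speed $v$* as follows. It leaves zero with slope $v$, has second derivative $-1$ until its slope is $-v/\sqrt2$, and then has second derivative $+1$ until it lands tangentially at zero. Its area is $cv^3$.

Take $r=0.78$ and $u=\{(1+r^2)/2\}^{1/2}$. Construct an even function with $d(0)=\frac12$ and $d'(0)=0$. For $x>0$ let $d''=-1$ until the slope is $-u$, and $d''=+1$ until the slope is $-r$. At this point $d=0$, and we continue with an inverted arch of speed $r$. Then
$$\int d_+=\tfrac23r^3+(1-r^2)u<0.66755,\qquad \int d_-=2cr^3<0.652.$$
Replacing $d$ by $k^2d(x/k)$, with $k^{-3}=0.66755$, shows that $m_0>0.6546$.

Finally, take $v=1.133$ and $t=1.148$, and let $\tau\le\frac18$. On $[\tau-t,\tau)$ put $d=vy+y^2/2$, where $y=x+t-\tau$. To the left attach an inverted, reflected arch of speed $v$. The two areas, $vt^2/2+t^3/6$ and $cv^3$, are less than 1, and $d(0)>1.68$. ∎

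**5.3. The true contour passes.**

**Lemma 5.1.** *Uniformly under $(\mathrm C_\gamma)$ and $(\mathrm C_f)$, with probability tending to 1 the true contour passes on the whole plane, and hence on every $U$.*

*Proof.* There are $O(h^{-8/3})$ grid squares in $S(\gamma)$, each empty with probability at most $\exp(-\nu h^{8/3})$. This deals with (T1).

Since $\zeta=o(b)$, condition $(\mathrm C_\gamma)$ implies that the part of $\gamma$ within $2\zeta$ of a regular cell belongs to one smooth arc. The strips $R_J(\zeta)$ therefore lie in $S(\gamma)$ and have disjoint interiors, and
$$V_J=|J|\,Z_J\{1+O(\zeta)\}. \tag{5.3}$$
The variables $\nu V_J$ are independent, and $P(\nu V_J>x)\le e^{-x}$. By Chernoff's bound, a sum of at most $2\lambda^2$ of them exceeds $x$ with probability at most
$$\lambda^{2\lambda^2}\exp\{-(1-\lambda^{-1})x\}.$$
Both $\lambda^2\log\lambda$ and $\lambda^{-1}\log\nu$ are $o(\eta\log\nu)$. The bound is therefore $o(\nu^{-1/3})$ for $x=(1+\eta)\nu A$, and $o(1)$ for $x=\eta\nu A$. There are $O(1/b)=O(\nu^{1/3})$ maximal sums in (T2), and $O(1)$ sums in (T3). ∎

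**5.4. Comparing contours.** The next lemma is deterministic. For each $\nu$ in a sequence tending to infinity, suppose we are given a data set, a closed set $U$, a point $q$, and a fixed number of contours $\gamma_0,\gamma_1,\ldots$ that pass on $U$ and satisfy $\gamma_j(t_j)=q+o(h)$. Assume that

> for each $R>0$ and $\tau'<\tau$, the set $U$ eventually contains all points within $\tau'h$ of $\gamma_0[t_0-Rh,t_0]$. $\quad$ (5.4)

Say that $\gamma_j$ has a corner *in range* if it has one at parameter $t_j+s_\nu h$, where $s_\nu$ converges to a point of $(-\infty,\tau)$.

**Lemma 5.2.** *Along a subsequence there exist axes centred at $q$, and $\tau_1\in(0,\infty]$, with the following properties. Over $hI$, for each compact $I\subset(-\infty,\tau_1)$, the part of $\gamma_j$ near $q$ is eventually the graph of a function $g_j$ with bounded slope, and $S(\gamma_j)$ lies below it. For each pair $i,j$,*
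$$d_\nu(x)=\frac{g_i(hx)-g_j(hx)}{2\kappa h^2}$$
*converges locally uniformly on $(-\infty,\tau_1)$ to a continuous function $d$. One of two cases occurs, and which one is determined by $\gamma_0$ alone.*

*Steep case. All the contours have corners in range, of the same type and with the same positive limiting angle, and $d=0$.*

*Flat case. Here $\tau_1=\tau$, all slopes are $o(1)$, and:*

*(a) if neither $\gamma_i$ nor $\gamma_j$ has a corner in range, then $d$ is admissible for $m_0$;*

*(b) if only $\gamma_j$ has one, then $d$ is admissible for $m_\wedge$ or $m_\vee$, according as that corner is convex or concave, and its angle divided by $2\kappa h$ converges to the finite size of the jump in $d'$;*

*(c) if both have one, then $d=0$ and the two signed angles differ by $o(h)$.*

*Proof.* We pass to subsequences without further comment.

*Common limiting shape.* The curves $s\mapsto\{\gamma_j(t_j+sh)-q\}/h$ converge locally uniformly to unit-speed curves $c_j$, with $c_j(0)=0$. By $(\mathrm C_\gamma)$, each $c_j$ is straight apart from at most one vertex, whose angle is less than $\pi$, and the rest of the rescaled contour escapes to infinity. The rescaled region $S(\gamma_j)$ converges to the wedge or half-plane $W_j$ on the right of $c_j$.

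Let $U^\infty$ be the open $\tau$-neighbourhood of $c_0(-\infty,0]$. Suppose a point of $U^\infty$ were interior to $W_i$ and exterior to $W_j$. By (5.4), some grid square would eventually lie in $U\cap S(\gamma_i)$ and outside $S(\gamma_j)$. It would contain a data point, by (T1) for $\gamma_i$, contradicting (T1) for $\gamma_j$.

The sets $W_j$ therefore agree on $U^\infty$. Since $c_0(-\infty,\tau)\subset U^\infty$, it follows that $c_j=c_0$ on $(-\infty,\tau)$.

The case is steep if $c_0$ has a vertex in $(-\infty,\tau)$, and flat otherwise. Point the vertical axis along the outward bisector in the first case, and along the outward normal in the second. Let $\tau_1$ be the abscissa of $c_0(\tau)$, or $\infty$ if $\tau=\infty$. This gives the graph representations.

Between corners, $|g_j''|\le\kappa(1+g_j'^2)^{3/2}$. Thus $d_\nu'$ has at most two jumps, and elsewhere $|d_\nu''|\le C+o(1)$. Here and in the next paragraph $C$ is a constant that equals 1 in the flat case.

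*Area constraints.* Let $J$ be a regular cell of $\gamma_i$ lying over $hI$. It is eventually seen. By (T2) and (5.3), $Z_J=O(\lambda h^2)$, which is less than $\zeta$. Hence there is a data point at depth $Z_J$. Denote its abscissa by $hx_J$; this is within $o(b)$ of the projection of the cell.

The point lies at most $\{C+o(1)\}Z_J$ vertically below the graph of $g_i$. By (T1) it does not lie above the graph of $g_j$. Therefore $2\kappa h^2d_\nu(x_J)\le\{C+o(1)\}Z_J$, and so
$$\sum_J\frac{|J|}h\,\{d_\nu(x_J)\}_+\le\{C+o(1)\}\,A^{-1}\sum_JV_J. \tag{5.5}$$
By (T2) the right side is at most $C+o(1)$. By (T3) it is $o(1)$ if $\gamma_i$ has a corner in range. Interchanging $i$ and $j$ gives the corresponding bound for $(d_\nu)_-$.

*Passage to the limit.* The limiting positions of the corners divide $(-\infty,\tau_1)$ into at most three open intervals. At a fixed point in any one of them, the pair $(d_\nu,d_\nu')$ is bounded. Otherwise, dividing $d_\nu$ by the norm of this pair would produce a nonzero affine limit, and one of the two Riemann sums of type (5.5) would be unbounded.

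Hence $d_\nu$ and $d_\nu'$ converge on each interval. Since $d_\nu''$ is bounded, convergence is uniform right up to the actual corners. If two corners have the same limiting position, then on the short interval between them $d_\nu$ is within $o(1)$ of its chord.

If both contours have corners in range, (5.5) and its counterpart force the limit to vanish on each interval. By the preceding paragraph, $d_\nu\to0$ locally uniformly. Also $d_\nu'\to0$ on the two outer intervals, so the jumps of $d_\nu'$ sum to $o(1)$. This proves the steep case and (c).

In the remaining cases $d_\nu'$ has at most one jump in range, and the limit $d$ is continuous. Letting $I$ expand in (5.5) gives $\int d_\pm\le1$, with $\int d_-=0$ in case (b). A convex corner makes $g_j'$ jump down, and therefore makes $d_\nu'$ jump up. Since slopes are $o(1)$, the jump in $g_j'$ is asymptotic to the angle. This proves (a) and (b). ∎

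**5.5. Upper bound in Theorem 3.1.** Let $\omega$ be the constant asserted for $\mathcal G$. For contours in $\mathcal G$, Lemma 5.2 gives
$$|d(0)|\le\omega. \tag{5.6}$$
For the class with angles at least $\theta_\nu$, note that case (b) cannot occur.

Work on the event in Lemma 5.1. Let $\gamma$ be the true contour and $\gamma(t_i)$ a point on it nearest to $q_i$. Take $t_0=0$, and choose $t_{i+1}$, modulo $\Lambda$, as close as possible to $t_i$. We claim that, for $\nu$ exceeding a nonrandom bound that is uniform over $\mathcal G$, every step has these properties:

(A) $|q_{i+1}-\gamma(t_{i+1})|\le(\omega+\epsilon/2)\kappa h^2$;

(B) the arc (2.1) is within Fréchet distance $(\omega+\epsilon)\kappa h^2$ of $\gamma[t_i,t_{i+1}]$;

(C) $t_{i+1}\ge t_i+\zeta/3$, with $t_{i+1}=\Lambda$ if the tracker stops and $t_{i+1}\le\Lambda-\zeta/2$ otherwise.

Concatenating the arcs then proves the first part of (3.1).

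Suppose the claim fails along a sequence of values of $\nu$, and let $i$ be the first step at which it does. The earlier steps, together with the disc about the origin, ensure that $\gamma\in\mathcal C_i$ and that (5.4) holds with $\gamma_0=\gamma$ and $q=q_i$. Apply Lemma 5.2 to $\gamma$, to $\tilde\gamma$, and to two candidates that attain $\sup D$ and $\inf D$ up to $o(h^2)$. Write $g$ and $\tilde g$ for the graph functions of $\gamma$ and $\tilde\gamma$.

*Flat case.* Since $\zeta=o(h)$, the difference between any two of the four graphs is constant up to $o(h^2)$ within distance $O(\zeta)$ of $q_i$. It is also $O(h^2)$. Since slopes are $o(1)$, the normal $\tilde n$ is vertical up to $o(1)$, and vertical and nearest-point displacements of size $O(h^2)$ agree up to $o(h^2)$.

By (5.6), $\sup D-\inf D\le2\omega\kappa h^2+o(h^2)$. Therefore
$$|q_{i+1}-\gamma(t_{i+1})|=|u-D(\gamma)|+o(h^2)\le\omega\kappa h^2+o(h^2),$$
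which gives (A).

Match the point (2.1) with the point of $\gamma$ that has the same abscissa as $\tilde\gamma(\tilde s+v\zeta_i)$. Their difference is
$$(1-v)\{q_i-\gamma(t_i)\}+v\{q_{i+1}-\gamma(t_{i+1})\}+o(h^2),$$
uniformly in $v$. The ends of the matched arc have parameters $t_i+o(h^2)$ and $t_{i+1}+o(h^2)$. Together with (A) for steps $i-1$ and $i$, this gives (B), once we know that $t_{i+1}>t_i$.

*Steep case.* All four graphs now agree up to $o(h^2)$. Hence $u=o(h^2)$, and $q_{i+1}$ is within $o(h^2)$ of $\gamma$.

If $i\ge1$ then $q_{i-1}=q_i+O(\zeta)$. The rescaled true contour thus has the same limit at step $i-1$, which is also steep. It follows that $q_i$ is within $o(h^2)$ of $\gamma$, as is trivially true when $i=0$. The same vertical matching now places (2.1) within $o(h^2)$ of $\gamma[t_i,t_{i+1}]$.

*Progress.* In both cases, arc lengths along $\gamma$ and $\tilde\gamma$ between matched points within $O(\zeta)$ of $q_i$ agree up to $o(\zeta)$. Indeed, $g'-\tilde g'=o(1)$, except between the two corners in the steep case. There the slopes differ by an amount bounded away from zero, so that interval has length $o(h^2)$. Thus $t_{i+1}-t_i=\zeta_i+o(\zeta)$.

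For $i=0$ we have $\zeta_0=\zeta$, and (C) follows. For $i\ge1$ we know that $\zeta/3\le t_i\le\Lambda-\zeta/2$, and both curves pass through the origin. If the tracker stops, it follows that $\zeta_i=\Lambda-t_i+o(\zeta)$ and $t_{i+1}=\Lambda$. If it does not, then $\zeta_i=\zeta$ and $\Lambda-t_i\ge2\zeta-o(\zeta)$. Either way (C) holds.

Step $i$ therefore satisfies (A)–(C), which is a contradiction. ∎

**5.6. Lower bound in Theorem 3.1.** It suffices to prove the second part of (3.1) with $\omega=m$, where $m$ is $m_0$, $m_\wedge$ or $m_\vee$ and the class is $\mathcal G_0$, $\mathcal G_\wedge$ or $\mathcal G_\vee$, respectively. We take $f=1$ on $S(\gamma)$, and $0<\epsilon<m$.

*The perturbation.* Choose an admissible $d$ with $d(0)>m-\epsilon/2$. We may assume that it extends to a compactly supported function on the line, satisfying the same smoothness condition, and that
$$\int_{-\infty}^\tau d_\pm\le1-\epsilon'\quad\text{for some }\epsilon'>0.$$
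To see this, note that $d$ and $d'$ tend to zero at $-\infty$, because $d$ is integrable and $d''$ is bounded. Multiplying by a smooth cut-off, far to the left, changes the bound on $|d''|$ by an arbitrarily small amount. Do the same on the right if $\tau=\infty$, and then multiply by a constant slightly less than 1. If $\tau<\infty$, continue $d$ beyond $\tau$ until it returns to rest at zero.

Start from a stadium with semicircular ends of radius $1/\kappa$ and upper side $[0,1]\times\{0\}$. We shall replace the upper side by graphs with slope $O(h)$. For small $\delta$ the resulting contours satisfy $(\mathrm C_\gamma)$.

Place $N\asymp1/h$ points $x_1<\cdots<x_N$ in $[\frac14,\frac34]$, at the centres of disjoint blocks of width $Bh$. The constant $B$ is large enough for each perturbation below to lie inside its block, and $B>2\tau$ if $\tau<\infty$. Put
$$d_j(x)=2\kappa h^2\,d\{(x-x_j)/h\},\qquad H_j=\{(x,y):x\le x_j+\tau h\}.$$

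If $\tau<\infty$, let $y_j$ be the ordinate at which the track first meets the line $x=x_j$, or 0 if it never does. The arc that first meets the line is chosen while the explored region lies in $H_j$. So $y_j$ depends only on the data in $H_j$. If $\tau=\infty$, let $y_j$ be the ordinate of a point of the track nearest to $(x_j,0)$.

Call the track *successful* if $F\le(m-\epsilon)\kappa h^2$. If the upper side is the graph of $g$, success implies that
$$|y_j-g(x_j)|\le(m-\epsilon)\kappa h^2+o(h^2)\quad\text{for all }j. \tag{5.7}$$
For finite $\tau$ this is because the first meeting must be matched to a point on the upper side. For $\tau=\infty$, (5.7) needs only closeness in Hausdorff distance. Consequently a successful track decides correctly between two values of $g(x_j)$ that differ by $d_j(x_j)>2(m-\epsilon/2)\kappa h^2$.

*No corners.* Let $g=\frac12\sum_j\xi_jd_j$, with independent uniform signs $\xi_j$. Then $|g''|\le\kappa$.

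For Poisson processes of intensity $\nu$ on two sets $R_1$ and $R_2$, the integral of the minimum of the two densities is
$$\exp\{-\nu\max(|R_1\setminus R_2|,\,|R_2\setminus R_1|)\}.$$
This follows because the two laws overlap only on the event that the symmetric difference is empty. Hence any decision about $\xi_j$ based on the data in $H_j$ errs with probability at least $\frac12\nu^{-(1-\epsilon')/3}$.

If $\tau<\infty$, this bound holds conditionally on all signs and data to the left of block $j$, and these determine the earlier decisions. If $\tau=\infty$, the signs are independent given the data, so blockwise decisions are optimal. In either case the average probability of success is at most
$$\big\{1-\tfrac12\nu^{-(1-\epsilon')/3}\big\}^N\to0.$$

*One corner.* Choose a compactly supported function $e$, whose derivative is Lipschitz with constant $\frac12$, such that $e''=\frac12d''$ almost everywhere on an interval containing the support of $d$. Put
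$$g_0(x)=2\kappa h^2\sum_ke\{(x-x_k)/h\},\qquad g_j=g_0-d_j.$$
These graphs have curvature at most $\kappa$. The first has no corner, and each of the others has at most one, of the required type. Write $P_j$ for the law of the data under $g_j$.

Within $H_j$, the region below $g_j$ is that below $g_0$ with a set of area at most $(1-\epsilon')A$ removed. So, on events determined by $H_j$, the law $P_j$ is $P_0$ conditioned on that set being empty. In particular $P_j\le\nu^{(1-\epsilon')/3}P_0$ on such events.

Let $M$ be the first index $k$ for which $y_k$ is nearer to $g_k(x_k)$ than to $g_0(x_k)$. The event $\{M=j\}$ is determined by $H_j$. By (5.7), success under $P_j$ implies $M=j$. Therefore
$$\frac1N\sum_jP_j(\text{success})\le\frac{\nu^{(1-\epsilon')/3}}N\sum_jP_0(M=j)\le\frac{\nu^{(1-\epsilon')/3}}N\to0.$$
This completes the proof of Theorem 3.1. ∎

**5.7. Proof of Theorem 3.3.** We first bound the size $k$ of the jump in $d'$, for $d$ admissible for $m_\wedge(\infty)$ or $m_\vee(\infty)$. Translate the jump to 0.

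If the jump is upward, the two slopes measured away from 0 sum to $k$. Consider a side with slope $s>0$, say $x>0$. Then $\int_0^sd\ge s^3/3$. The first zero $x_*$ of $d'$ satisfies $x_*\ge s$ and $d(x_*)\ge s^2/2$. Applying (5.1) from $x_*$, with $L=2d(x_*)^{1/2}$, gives a further area of at least $d(x_*)^{3/2}$. That side therefore has area at least $cs^3$. By convexity of $s_+^3$, we obtain $2c(k/2)^3\le1$, that is, $2k\le\alpha_\wedge$.

If the jump is downward, the two slopes measured towards 0 sum to $k$. On a side with slope $s>0$, nonnegativity at distance $s$ forces $d(0)\ge s^2/2$. Then (5.2), with $L=s$, gives area at least $s^3/6$. Hence $(k/2)^3\le3$, that is, $2k\le\alpha_\vee$.

For (a), report the corner counts of any contour in the class that passes on the whole plane. By Lemma 5.1, it suffices to show that for large $\nu$ any two such contours have the same counts.

If not, then along a sequence one of them has a corner $q$ with no corner of the same type on the other within distance $h^{1/2}$. The other contour passes within $o(h)$ of $q$. Otherwise a disc about $q$, with radius of order $h$, would lie wholly inside or wholly outside it, contradicting (T1).

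Apply Lemma 5.2 with $\tau=\infty$. The steep case and case (c) each supply a corner of the same type within $O(h)$ of $q$. In case (b) the angle at $q$ is $\{2k+o(1)\}\kappa h$, which the bounds above show to be too small for the class. Each possibility is a contradiction.

For (b), use the one-corner construction of section 5.6, with $\tau=\infty$. In the convex case let $d$ consist of two arches of speed $v$, back to back, where $a<4v<\alpha_\wedge$. In the concave case let $d=\frac12(v-|x|)_+^2$, where $a<4v<\alpha_\vee$. In both cases $\int d=1-\epsilon'<1$, and the corner has angle $\{4v+o(1)\}\kappa h$.

The likelihood ratio of $N^{-1}\sum_jP_j$ to $P_0$ is
$$N^{-1}\,\nu^{(1-\epsilon')/3}\sum_jI_j,$$
where $I_j$ indicates that the region between $g_j$ and $g_0$ is empty. Under $P_0$ these indicators are independent. The ratio thus has mean 1 and variance at most $\nu^{(1-\epsilon')/3}/N\to0$. The total variation distance between the mixture and $P_0$ tends to zero, which proves (b). ∎
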